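# On the Overshoot of Linear Time-Invariant Descriptor Compartmental Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spectral consensus criterion of Cai and Khan is strengthened to a bound on the entire transient. Consider a descriptor compartmental network with $m$ vertices that satisfies the criterion with angular margin $\delta$. Let $\theta$ be the largest absolute argument of a finite eigenvalue of its matrix pencil. If these eigenvalues are semisimple, the diameter of the swarm never exceeds $\kappa(2+\theta/\delta)^{Cm\theta}$ times its initial value. Here $C$ is absolute and $\kappa$ depends only on the pencil, so the bound is uniform in the topology and the weights. The exponent is optimal up to an absolute factor when $\delta\le\theta/10$ and $m\theta\ge80$. Jordan blocks and the settling time are also treated. For a fixed pencil and topologies whose directed cycles have at most $\ell$ arcs, with $\ell\ge2$ and $\ell\theta<\pi$, the worst-case growth factor per vertex is exactly $1/\cos\theta$.

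## 1. Introduction

A compartmental network consists of vertices that exchange substance or information at rates set by the differences between their states. When algebraic constraints tie the stored quantities together, the model is a descriptor system. Such a network is cohesive in practice only if its states agree in the limit and also stay close on the way there.

The limit is well understood. Olfati-Saber and Murray [2] and Ren and Beard [3] related first-order consensus to connectivity. Xi *et al.* [4] and Yang and Liu [5] treated descriptor agents. Cai and Khan [1] proved that a descriptor compartmental network reaches consensus exactly when it has a spanning tree and every product of a nonzero Laplacian eigenvalue with a finite eigenvalue of the pencil has positive real part. Dmitriev and Dynkin [6] located the possible Laplacian eigenvalues. Kellogg and Stephens [7] and Kolchinsky *et al.* [8] refined this location using the cycles of the graph, and Tegling *et al.* [9] studied the loss of stability in growing networks.

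These spectral results do not control the transient, because a directed Laplacian can have arbitrarily ill-conditioned eigenvectors. Herman *et al.* [10] exhibited exponential amplification in asymmetric platoons. Hansson and Tegling [11] obtained graph-independent transient bounds for serial consensus with distinct positive real loop gains, which corresponds to $\theta=0$ here. Szehr *et al.* [12] obtained spectral convergence bounds for semigroups that are already known to be bounded by a given constant. For $\theta>0$, that constant is the unknown. The matrix-forest theorem [13] yields the estimate $(C/\delta)^{m+1}$, as recalled in the proof of Lemma 9. It is of size $m^{\Theta(m)}$ when $\delta$ is of order $1/m$.

This paper makes three contributions.

1) Under the hypotheses of [1] alone, the overshoot is at most $\kappa(2+\theta/\delta)^{Cm\theta}$ for semisimple finite eigenvalues, with an explicit correction for Jordan blocks. There is no prefactor depending on $m$ in the semisimple case, so the bound stays constant when $\theta$ and $\delta$ are both of order $1/m$.

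2) A chain of leaky rings has overshoot at least $(2+\theta/\delta)^{m\theta/64}$ when $\delta\le\theta/10$ and $m\theta\ge80$.

3) For a fixed pencil and cycles of at most $\ell$ arcs, with $\ell\ge2$ and $\ell\theta<\pi$, the worst overshoot is $(\cos\theta)^{-m}$ up to factors polynomial in $m$.

Section 2 fixes the model and collects standard tools. Section 3 proves the bounds, Section 4 gives three instances, and Section 5 concludes.

## 2. Problem Description and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1. Swarm stability and overshoot

For a trajectory $x_1(t),\dots,x_m(t)$, let $D(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$.

*Definition 1:* The *overshoot* $\Gamma\in[0,\infty]$ is the least constant such that $D(t)\le\Gamma D(0)$ for all solutions and all $t\ge0$. The network is *asymptotically swarm stable* if $\Gamma<\infty$ and $D(t)\to0$ uniformly over solutions with $D(0)\le1$.

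For linear systems this is the notion of consensus used in [1]. Solutions are continuously differentiable and may be complex. Restricting to real solutions changes $\Gamma$ by a factor of at most 2.

### 2.2. Descriptor compartmental networks

The network is

$$E\dot x_i=F\sum_{j=1}^m w_{ij}(x_j-x_i),\qquad i=1,\dots,m,\tag{1}$$

where $m\ge2$, $E,F\in\mathbb R^{n\times n}$ and $w_{ij}\ge0$. The matrix $E$ may be singular. The topology $G$ has an arc $j\to k$ when $j\ne k$ and $w_{jk}>0$. It has a spanning tree when some vertex can be reached from all others. Its Laplacian is given by $(Lu)_j=\sum_kw_{jk}(u_j-u_k)$.

If $F$ is nonsingular, the pencil is regular, and there are nonsingular $P,Q$ such that [14]

$$QEP=\operatorname{diag}(I,N),\qquad QFP=\operatorname{diag}(F_1,I),\tag{2}$$

with $N$ nilpotent and $F_1$ in Jordan form. The eigenvalues $\mu$ of $F_1$ are the finite eigenvalues of $(E,F)$. We assume there is at least one, since otherwise the problem is trivial. Let $r$ be the largest size of a Jordan block of $F_1$. With $\lambda$ ranging over the nonzero eigenvalues of $L$, put

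$$\theta=\max|\arg\mu|,\qquad \delta=\frac\pi2-\theta-\max|\arg\lambda|,\qquad \gamma=\min\operatorname{Re}(\lambda\mu).$$

Both spectra are closed under conjugation, and $\operatorname{Re}\lambda>0$. The condition $\gamma>0$ of [1] is therefore equivalent to $\delta>0$.

### 2.3. Standard tools

*Lemma 1* [3, 6, 13]:

(a) The matrices $e^{-tL}$ and $\sigma(\sigma I+L)^{-1}$ are stochastic for $t,\sigma>0$. Zero is a semisimple eigenvalue of $L$, and it is simple iff $G$ has a spanning tree.

(b) Every nonzero eigenvalue satisfies $|\arg\lambda|\le\pi/2-\pi/m$.

(c) The minor obtained by deleting the row and column of a vertex from a Laplacian is the total weight of the spanning trees directed towards that vertex. The entries of $\operatorname{adj}(I+wL)$ are polynomials in $w$ with nonnegative coefficients, and each row sums to $\det(I+wL)$.

A *flow* is a nonnegative array $c=(c_{jk})_{j\ne k}$. Write $L_c$ for its Laplacian and $\mathcal E_c(u)=\sum c_{jk}|u_j-u_k|^2$. Its net inflow at $k$ is $\sum_j(c_{jk}-c_{kj})$. Let $b(c)$ be half the $\ell^1$ norm of the net inflow. A flow with $b(c)=0$ is a *circulation*.

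*Lemma 2* (Flow Decomposition) [15]: Every flow is $c^\circ+J$, where $c^\circ$ is a nonnegative combination of directed cycles and $J$ is a nonnegative combination of simple paths of total weight $b(c)$. In particular,

$$\sum_kJ_{jk}\le b(c)\ \text{ for each } j,\qquad \sum_{j,k}J_{jk}\le(m-1)b(c).$$

*Lemma 3* [16]: If a square matrix $Y$ has singular values $s_j$, then $|\det(I+Y)|$ and $\|\operatorname{adj}(I+Y)\|$ are both at most $\prod_j(1+s_j)$.

*Lemma 4* (Minimum Modulus): Let $\Phi$ be holomorphic in the unit disc, with $|\Phi|\le1$ and $|\Phi(0)|\ge e^{-H}$. Suppose $|w_0|\le1/4$ and every zero is at distance at least $\varrho$ from $w_0$, where $0<\varrho\le1$. Then $|\Phi(w_0)|\ge e^{-3H}(\varrho/2)^{H/\ln2}$.

*Proof:* The argument is classical. By Jensen's formula there are at most $H/\ln2$ zeros in $|w|\le1/2$. Divide $\Phi$ by their Blaschke factors, each of which has modulus at least $\varrho/2$ at $w_0$. The quotient is bounded by 1, has no zero in $|w|\le1/2$, and has modulus at least $e^{-H}$ at 0. By Harnack's inequality its modulus at $w_0$ is at least $e^{-3H}$. □

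## 3. Overshoot of Descriptor Compartmental Systems

The slow motion of (1) is governed by $e^{-zL}$ at complex times $z$. For $0\le\psi<\pi/2$ define

$$M(\psi)=\sup_{|\arg z|\le\psi}\|e^{-zL}\|_\infty,\qquad \bar M(\psi)^2=\sup_{|\arg z|\le\psi,\ \|f\|_\infty\le1}\ \frac1m\int_0^1\|e^{-szL}f\|^2\,ds .$$

Both quantities are at least 1, and neither changes when $L$ is multiplied by a positive number. We first bound the average $\bar M$ and then pass to $M$. In Lemmas 5–9, $\theta$ and $\delta$ are free parameters.

*Lemma 5:* Let $0<\delta\le\theta\le1/10$, and suppose all nonzero eigenvalues of $L$ satisfy $|\arg\lambda|\le\pi/2-\theta-\delta$. Then

$$\bar M(\theta+\delta/2)\le C(2+\theta/\delta)^{Cm\theta}.$$

*Proof: Step 1: a determinant bound.* Let $g^T=\frac1m\mathbf 1^T(I+L)^{-1}$, which is a positive probability vector. Put $\Pi=\operatorname{diag}(g)$ and $Z=\Pi(I+L)$. The row sums of $Z$ are $g_j$, and its column sums are $1/m$.

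Add a vertex 0 and set $c_{jk}=g_jw_{jk}$, $c_{j0}=g_j$ and $c_{0k}=1/m$. This is a circulation, and $Z$ is its Laplacian with row and column 0 deleted. Likewise, $Z^T$ belongs to the reversed circulation.

Let $S=(Z+Z^T)/2$. Diagonal dominance gives $S\succeq I/(2m)$. Define

$$K=\tfrac12S^{-1/2}(Z-Z^T)S^{-1/2},\qquad B=S^{-1/2}\Pi S^{-1/2},\qquad \varepsilon=\tan6\theta\le7\theta .$$

The matrix $\frac{1+\varepsilon}2Z+\frac{1-\varepsilon}2Z^T$ is a reduced Laplacian. Its arc weights are nonnegative and at most $1+\varepsilon$ times those of $S$. Every spanning tree has $m$ arcs, so Lemma 1(c) gives $\det(I+\varepsilon K)\le(1+\varepsilon)^m$. Since $K$ is real and skew-symmetric, $\Delta=\varepsilon^2K^TK$ satisfies

$$\det(I+\Delta)=\det(I+\varepsilon K)^2\le e^{2m\varepsilon}.\tag{3}$$

*Step 2: comparison with a damped system.* For $|\psi|\le6\theta$, the Hermitian part of $e^{\mathrm i\psi}(I+K+\Delta)$ has eigenvalues

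$$\cos\psi\,(1+\varepsilon^2y^2+y\tan\psi)\ge\tfrac34\cos\psi\ge\tfrac12,\tag{4}$$

where $y$ runs over the real eigenvalues of $\mathrm iK$. Put

$$T(s)=I+K+sB,\qquad \tilde T(s)=T(s)+\Delta,\qquad X(s)=\tilde T(s)^{-1}T(s).$$

If $|\arg s|\le\pi/2+6\theta$, choose $|\psi|\le6\theta$ with $\operatorname{Re}(e^{\mathrm i\psi}s)\ge0$. Then (4) gives $\|\tilde T(s)^{-1}\|\le2$. As $X=I-\tilde T^{-1}\Delta$, Lemma 3 and (3) yield

$$|\det X|,\ \|\operatorname{adj}X\|\le\det(I+2\Delta)\le e^{4m\varepsilon}$$

throughout this sector. For $\operatorname{Re}s\ge0$ we have $\|T^{-1}\|\le1$ and $X^{-1}=I+T^{-1}\Delta$, so $|\det X|\ge e^{-2m\varepsilon}$.

Because $T(s)=S^{-1/2}\Pi((1+s)I+L)S^{-1/2}$, the determinant of $X$ has no zero with $|\arg s|<\pi/2+\theta+\delta$. Given $s$ with $\pi/2\le\arg s\le\pi/2+\theta+\delta/2$, apply Lemma 4 to

$$\Phi(w)=e^{-4m\varepsilon}\det X(\mathrm i|s|e^{6\mathrm i\theta w}),\qquad w_0=\frac{\arg s-\pi/2}{6\theta},$$

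with $H=6m\varepsilon$ and $\varrho=\delta/(12\theta)$. We have $\|X(s)^{-1}\|\le1/|\Phi(w_0)|$. Together with conjugation and the bounds in the right half-plane, this gives

$$\|X(s)^{-1}\|\le N_0:=(2+\theta/\delta)^{Cm\theta}\qquad\text{for }|\arg s|\le\pi/2+\theta+\delta/2.\tag{5}$$

*Step 3: return to the time domain.* Let $|\psi|\le\theta+\delta/2$ and $\|f\|_\infty\le1$. The function $y(t)=S^{1/2}e^{-te^{\mathrm i\psi}(I+L)}f$ decays exponentially and solves $B\dot y=-e^{\mathrm i\psi}(I+K)y$. Let $\tilde y$ solve the same equation with $I+K+\Delta$ in place of $I+K$, from the same initial value.

By (4), $\frac d{dt}(\tilde y^*B\tilde y)\le-\|\tilde y\|^2$. Hence $\int_0^\infty\|\tilde y\|^2dt\le f^*\Pi f\le1$.

The one-sided Fourier transforms satisfy $T(s)\hat y(\omega)=\tilde T(s)\hat{\tilde y}(\omega)$, where $s=\mathrm i\omega e^{-\mathrm i\psi}$. By (5) and Plancherel's theorem, $\int_0^\infty\|y\|^2dt\le N_0^2$. Since $S\succeq I/(2m)$, it follows for $z=1+\mathrm i\tan\psi$ that

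$$\frac1m\int_0^1\|e^{-szL}f\|^2ds\le2e^2N_0^2 .$$

Rescaling $L$ covers every $z$ in the sector. □

The pencil formed by the reduced Laplacian of a circulation and its transpose, used in Step 1, also underlies the graph polynomial of Murasugi and Stoimenow [17]. The next two lemmas are tools for removing the average over vertices. The first starts from the monotonicity of temporal Fisher information, found in Ito and Dechant [18].

*Lemma 6:* For $t>0$, $\|Le^{-tL}\|_\infty\le(m-1)/t$.

*Proof:* Let $p(t)$ be row $i$ of $e^{-tL}$. Keep only the vertices reachable from $i$, on which $p(t)>0$. The flow $c_{jk}=p_jw_{jk}$ has net inflow $\dot p$. Put $h=\dot p/p$ and $\mathcal I=\sum p_jh_j^2$, so that $\|\dot p\|_1\le\mathcal I^{1/2}$. Differentiation gives

$$\dot{\mathcal I}=\sum_k(2\ddot p_kh_k-\dot p_kh_k^2)=\sum_{j,k}c_{jk}\big[2h_j(h_k-h_j)-(h_k^2-h_j^2)\big]=-\mathcal E_c(h).$$

With $J$ from Lemma 2, $\mathcal I=\sum_k\dot p_kh_k=\sum J_{jk}(h_k-h_j)$. By Cauchy–Schwarz,

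$$\mathcal I^2\le\tfrac{m-1}2\,\mathcal I^{1/2}\,(-\dot{\mathcal I}).$$

If $\mathcal I(t)>0$, then $\mathcal I>0$ on $(0,t]$, and there $(\mathcal I^{-1/2})'\ge1/(m-1)$. Hence $\mathcal I(t)^{1/2}\le(m-1)/t$. □

*Lemma 7:* Let $c$ be a flow, $u\in\mathbb C^m$ and $\sigma>0$. With $b=b(c)$ and $\mathcal E=\mathcal E_c(u)$,

$$|u^*L_cu|\le\sqrt{mb/\sigma}\;\mathcal E+\mathcal E^{1/2}\Big(\sigma^{-1/2}\|L_cu\|_1+(\sqrt{\sigma m}+\sqrt b)\|u\|\Big).$$

*Proof:* First let $c$ be a circulation. Then $L_c^T$ is the Laplacian of $c'_{jk}=c_{kj}$. Put $R=(\sigma I+L_c^T)^{-1}$ and $v=RL_c^Tu=u-\sigma Ru$. We have

$$u^*L_cu=v^*L_cu+\sigma(Ru)^*L_cu=v^*(L_cu+\sigma u).$$

Fix $i$. The flow $(R_{ij}c'_{jk})_{j,k}$ has net inflow $\sigma R_{ik}-I_{ik}$ at $k$, which has $\ell^1$ norm at most 2. Its path part $J'$ therefore satisfies $\sum_kJ'_{jk}\le1$ and $J'_{jk}\le R_{ij}c'_{jk}$. Moreover, $v_i=\sum J'_{jk}(u_j-u_k)$. Thus

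$$|v_i|^2\le\mathcal E\sum_{c'_{jk}>0}\frac{(J'_{jk})^2}{c'_{jk}}\le\mathcal E\sum_jR_{ij}=\frac{\mathcal E}\sigma .$$

Since $\|u\|_1\le\sqrt m\|u\|$, this proves the case $b=0$.

In general, write $c=c^\circ+J$ and apply that case to $c^\circ$. Lemma 2 and Cauchy–Schwarz give

$$|u^*L_Ju|\le\sqrt{b\,\mathcal E}\,\|u\|,\qquad \|L_{c^\circ}u\|_1\le\|L_cu\|_1+\sqrt{mb\,\mathcal E}.$$

Combining these estimates proves the lemma. □

*Lemma 8:* For $0<\theta<\theta_1<\pi/2$,

$$M(\theta)\le C(1+m\tan\theta_1)^2\,\frac{\theta_1}{\theta_1-\theta}\,\bar M(\theta_1).$$

*Proof:* Assume $\bar M:=\bar M(\theta_1)<\infty$. Testing on eigenvectors gives $|\arg\lambda|\le\pi/2-\theta_1$ for all nonzero eigenvalues. Hence $M(\psi)<\infty$ for $\psi<\theta_1$.

Put $\tau=\tan\theta_1$. For $0<\psi<\psi'<\theta_1$ and $2a=1-\tan\psi/\tan\psi'$, we claim that

$$M(\psi)^2\le1+\tfrac18M(\psi')^2+512(1+m\tau)^4\bar M^2/a^2.\tag{6}$$

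By rescaling, it suffices to consider $z=1+\mathrm iy$ with $|y|\le\tan\psi$. Let $\beta=y/(1-2a)$, so that $|\beta|\le\tan\psi'$. Join $\zeta(0)=z$ to $\zeta(1)=0$ by the path with $\dot\zeta=-(1+\mathrm i\beta)$ on $[a,1-a]$ and $\dot\zeta=-1$ elsewhere.

Fix $i$ and $f$ with $\|f\|_\infty\le1$. Let $p(s)$ be row $i$ of $e^{-sL}$, and put

$$u(s)=e^{-\zeta(s)L}f,\qquad V(s)=\sum_jp_j(s)|u_j(s)|^2,\qquad c_{jk}=p_j(s)w_{jk}.$$

Then $V(0)=|(e^{-zL}f)_i|^2$ and $V(1)\le1$. On the two outer intervals, $\dot V=\mathcal E_c(u)\ge0$. On the middle interval,

$$\dot V=\mathcal E_c(u)-2\beta\operatorname{Im}(u^*L_cu).$$

On that interval, Lemma 6 gives $b=b(c)\le m/(2a)$. Also $\|L_cu\|_1\le\|Lu\|_\infty$. Take $\sigma=32(1+m\tau)^2/a^2$, so that $2|\beta|\sqrt{mb/\sigma}\le1/2$ and $b\le\sigma m$. With $Y=\sigma^{-1/2}\|Lu\|_\infty+2\sqrt{\sigma m}\,\|u\|$, Lemma 7 gives

$$\dot V\ge\tfrac12\mathcal E_c(u)-2|\beta|Y\mathcal E_c(u)^{1/2}\ge-2\beta^2Y^2\ge-\frac{4\beta^2}\sigma\|Lu\|_\infty^2-16\tau^2\sigma m\|u\|^2 .$$

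Here $\zeta(s)=a+(1-a-s)(1+\mathrm i\beta)$. The disc of radius $a\sin\psi'$ about this point lies in the sector of half-angle $\psi'$. Cauchy's estimate gives

$$|\beta|\,\|Lu\|_\infty\le\frac{M(\psi')}{a\cos\psi'}\le\frac{(1+m\tau)M(\psi')}a .$$

The definition of $\bar M$, applied to $e^{-aL}f$, gives $\int_a^{1-a}\|u\|^2ds\le m\bar M^2$. Integrating the bound on $\dot V$ now proves (6).

Let $\eta=1-\tan\theta/\tau$, which is at least $(\theta_1-\theta)/\theta_1$. Define $\psi_k$ by $\tan\psi_k=\tau(1-\eta/2-2^{-k-1}\eta)$, so that $\psi_0=\theta$. Apply (6) to the pairs $(\psi_k,\psi_{k+1})$, for which $a\ge2^{-k-3}\eta$. The values $M(\psi_k)$ are bounded because $\sup_k\psi_k<\theta_1$. Iteration therefore gives

$$M(\theta)^2\le C(1+m\tau)^4\bar M^2\eta^{-2}\sum_{k\ge0}8^{-k}4^k .\qquad\square$$

*Lemma 9:* Let $\theta\ge0$, $\delta>0$ and $\theta+\delta\le\pi/2$. If all nonzero eigenvalues of $L$ satisfy $|\arg\lambda|\le\pi/2-\theta-\delta$, then

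$$M(\theta)\le(2+\theta/\delta)^{Cm\theta}.$$

*Proof: Case 1: $m\theta\le1/10$.* Lemma 6 gives $\|L^ke^{-tL}\|_\infty\le(mk/t)^k$. Expanding $e^{-zL}$ about $\operatorname{Re}z$ yields

$$M(\theta)\le\sum_{k\ge0}(em\tan\theta)^k\le2^{6m\theta}.$$

*Case 2: $m\theta\ge1/10$ and $\theta\le1/10$.* Replacing $\delta$ by $\min\{\delta,\theta\}$ only changes $C$, so assume $\delta\le\theta$. Lemmas 5 and 8, with $\theta_1=\theta+\delta/2$, give

$$M(\theta)\le C(1+m\theta)^2(\theta/\delta)(2+\theta/\delta)^{Cm\theta}.$$

The prefactors can be absorbed into the last factor because $m\theta\ge1/10$.

*Case 3: $\theta\ge1/10$.* For $|\arg\zeta|\ge\pi/2-\theta-\delta/2$, Lemma 1(c) with $w=-1/\zeta$ gives

$$\|\zeta(\zeta I-L)^{-1}\|_\infty\le\prod_{j=1}^m\frac{|\zeta|+|\lambda_j|}{|\zeta-\lambda_j|}\le\sin^{-m}(\delta/4).$$

For $|\arg z|\le\theta$, integrate $e^{-z\zeta}(\zeta I-L)^{-1}$ along the boundary of

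$$\{|\zeta|\le1/|z|\}\cup\{|\arg\zeta|\le\pi/2-\theta-\delta/2\}.$$

On its two rays, $\operatorname{Re}(z\zeta)\ge|z\zeta|\sin(\delta/2)$. Hence $M(\theta)\le(C/\delta)^{m+1}$, which suffices because $\theta\ge1/10$. □

We return to the parameters $\theta,\delta,\gamma,r$ of Section 2.2.

*Proposition 1:* Network (1) is asymptotically swarm stable if and only if $G$ has a spanning tree, $F$ is nonsingular and $\delta>0$. In that case

$$\Gamma\le\kappa\,m^{r-1}\Big(2+\frac\theta\delta\Big)^{C(m\theta+r-1)},\tag{7}$$

and every solution satisfies

$$D(t)\le\Gamma\,\min\{1,\ 5^{mn}e^{-\gamma t/2}\}\,D(0).\tag{8}$$

The constant $C$ is absolute, and $\kappa$ depends only on $(E,F)$. For $r=1$ one may take $\kappa=2\sqrt n\,\|P\|\|P^{-1}\|$.

*Proof:* If there is no spanning tree, or if $F$ is singular, then (1) has an equilibrium with unequal states. If $Lv=\lambda v$ and $F\xi=\mu E\xi$, with $\lambda\ne0$ and $\operatorname{Re}(\lambda\mu)\le0$, then $x_i=e^{-\lambda\mu t}v_i\xi$ is a solution whose diameter does not decay. This proves necessity.

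Now assume the three conditions, and split $P^{-1}x_i$ into slow and fast parts according to (2). The vector $y$ of differences between the fast parts satisfies

$$(I\otimes N)\dot y=-(L'\otimes I)y,$$

where $L'$ is the nonsingular map induced by $L$ modulo $\mathbf 1$. If $(I\otimes N^{k+1})y\equiv0$, multiplying this equation by $I\otimes N^k$ gives $(I\otimes N^k)y\equiv0$. Since $N$ is nilpotent, $y\equiv0$. Thus only the slow parts affect $D$.

On a Jordan block $\mu I+N_\mu$, the slow transition matrix is

$$\sum_{k<r}\frac{(-tL)^k}{k!}e^{-t\mu L}\otimes N_\mu^k .$$

Subtract the constant $x_1(0)$ from all states, so that each initial state has norm at most $D(0)$. For $r=1$ this gives $\Gamma\le2\sqrt n\|P\|\|P^{-1}\|M(\theta)$, and Lemma 9 proves (7).

For general $r$, let $0<\eta\le1$ with $\theta+\eta<\pi/2$. Cauchy's estimate on the disc of radius $t|\mu|\sin\eta$ about $t\mu$ gives

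$$\frac{\|(tL)^ke^{-t\mu L}\|_\infty}{k!}\le\frac{M(\theta+\eta)}{(|\mu|\sin\eta)^k}.$$

Consequently

$$\Gamma\le\kappa\,\eta^{-(r-1)}M(\theta+\eta).\tag{9}$$

Take $\eta=\min\{\delta/2,1/m\}$. Lemma 9, with angle $\theta+\eta$ and margin $\delta/2$, gives

$$M(\theta+\eta)\le(2+\theta/\delta)^{C(m\theta+1)}.$$

Lemma 1(b) gives $\theta+\delta\ge\pi/m$, so $1/\eta\le m(2+\theta/\delta)$. This proves (7) for $r\ge2$.

It remains to prove the decay. Let $U(t)$ be the evolution of the slow parts modulo consensus, on the space normed by $D$. This space has dimension $\nu\le mn$, and $\|U(t)\|\le\Gamma$. Put $t_0=(\ln4)/\gamma$. The eigenvalues $a_1,\dots,a_\nu$ of $U(t_0)$ have modulus at most $1/4$. Newton interpolation and the Cayley–Hamilton theorem give

$$U(t_0)^k=\sum_{j<\nu}q_{kj}\prod_{i\le j}\big(U(t_0)-a_iI\big),\qquad |q_{kj}|\le\binom kj4^{j-k},$$

where the $q_{kj}$ are divided differences of $z^k$. After multiplication by $U(s)$, the $j$th product has norm at most $\Gamma(5/4)^j$. Hence $\|U(kt_0+s)\|\le\Gamma\,5^{\nu-1}2^{-k}$. Taking $k=\lfloor t/t_0\rfloor$ proves (8), and with it sufficiency. □

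*Remark 1:* For regular pencils, the equivalence in Proposition 1 is the theorem of Cai and Khan [1]. The improvement is (7), which holds under the same hypotheses. It involves neither the eigenvectors of $L$ nor the sizes of the weights, and $N$ may have any nilpotency index. The passage from (7) to (8) is in the spirit of [12].

*Corollary 1:* Let $F$ be nonsingular, $r=1$ and $m\theta\le\rho\pi$ with $\rho<1$. Then every network on $m$ vertices with a spanning tree reaches consensus, and

$$\Gamma\le\kappa\Big(\frac2{1-\rho}\Big)^C .$$

*Proof:* Lemma 1(b) gives $\delta\ge(1-\rho)\pi/m$, so $\theta/\delta\le\rho/(1-\rho)$. Apply (7). □

The next result shows that the exponent in (7) has the right order near the stability boundary.

*Proposition 2:* Let $0<\delta\le\theta/10$, $\theta+\delta\le\pi/2$ and $m\theta\ge80$. Take $E=\operatorname{diag}(1,1,0)$ and $F=\operatorname{diag}(R_\theta,1)$, where $R_\theta$ is the plane rotation through $\theta$. There is a network on $m$ vertices, with a spanning tree and margin exactly $\delta$, such that

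$$\Gamma\ge(2+\theta/\delta)^{m\theta/64}.$$

For this pencil $r=1$, and $\kappa$ in (7) may be taken to be $2\sqrt3$.

*Proof:* The last assertion holds because $P$ can be chosen unitary. Set the third coordinates to zero and write $u_j=x_{j1}+\mathrm ix_{j2}$. Then $\dot u=-\mu Lu$ with $\mu=e^{\mathrm i\theta}$. Put

$$\alpha=\theta+\delta,\qquad \ell=\lceil2\pi/\alpha\rceil,\qquad \omega=2\pi/\ell,\qquad \chi(\beta)=\frac{\cos\beta}{\cos(\omega-\beta)},\qquad q=\chi(\alpha).$$

Then $4\alpha/5<\omega\le\alpha$ and $0\le q<1$. Also $|\omega-\theta|\le\alpha/5\le\omega/2$.

Take a root $(0,0)$ with no outgoing arcs, and $k=\lfloor(m-1)/\ell\rfloor$ rings with vertices $(a,0),\dots,(a,\ell-1)$, for $1\le a\le k$. The arcs are:

- $(a,j)\to(a,j+1)$ with weight 1, for $j<\ell-1$;
- $(a,\ell-1)\to(a,0)$ with weight $q^\ell$;
- $(a,\ell-1)\to(a-1,0)$ with weight $1-q^\ell$.

Join each remaining vertex to the root by an arc of weight 1.

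The nonzero Laplacian eigenvalues are $1-qe^{\mathrm ij\omega}$ and possibly 1. The multiple of $\omega$ nearest to $\alpha$ is $\omega$ itself, so $q\cos(j\omega\pm\alpha)\le\cos\alpha$ for all $j$. All these eigenvalues therefore satisfy $|\arg\lambda|\le\pi/2-\alpha$, with equality for $\lambda=1-qe^{-\mathrm i\omega}$. The margin is thus $\delta$.

Start with $u_{(1,j)}=(qe^{-\mathrm i\omega})^j$, reading $0^0=1$, and all other states zero. Then $D(0)\le2$ and $u_{(1,0)}(t)=e^{-\mu\lambda t}$. For $a\ge2$, the Laplace transforms satisfy

$$\hat u_{(a,0)}(s)=\frac{1-q^\ell}{(1+s/\mu)^\ell-q^\ell}\,\hat u_{(a-1,0)}(s).$$

Put $\rho=2\chi(\theta)-q$. We have $\chi(\omega/2)=1$ and

$$\chi(\beta)-q=\frac{\sin\omega\,\sin(\alpha-\beta)}{\cos(\omega-\beta)\cos(\omega-\alpha)}.$$

It follows that

$$\frac{1-q}{\rho-q}=\frac{\sin(\alpha-\omega/2)\cos(\omega-\theta)}{2\sin\delta\,\cos(\omega/2)}\ge\frac{\sin(\alpha/2)}{2\delta}\ge\frac\alpha{5\delta}>2 .$$

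Hence $q<\rho<1$. By convexity of $x^\ell$,

$$\Lambda:=\frac{1-q^\ell}{\rho^\ell-q^\ell}\ge\frac\alpha{5\delta}\ge(2+\theta/\delta)^{1/4}.$$

Choose $s=\mu(\rho e^{-\mathrm i\omega}-1)$. Then $\operatorname{Re}s=\frac12(\rho-q)\cos(\omega-\theta)>0$ and $|s+\mu\lambda|=\rho-q$. Therefore

$$\sup_t|u_{(k,0)}(t)|\ge\operatorname{Re}s\cdot|\hat u_{(k,0)}(s)|=\tfrac12\cos(\omega-\theta)\,\Lambda^{k-1}.$$

The root stays at zero and $\cos(\omega-\theta)>0.95$, so

$$\Gamma\ge\Lambda^{k-1}/5\ge\Lambda^{k-4}.\tag{10}$$

Finally, $\ell\le8/\theta$ gives $k-4\ge m\theta/8-5\ge m\theta/16$. □

This construction uses rings of length about $2\pi/\theta$. When such long cycles are absent, the exact growth rate can be found.

*Proposition 3:* Let $F$ be nonsingular, $\ell\ge2$ and $\theta<\pi/\ell$. Suppose $G$ has a spanning tree, its directed cycles have at most $\ell$ arcs, and its simple directed paths have at most $d$ arcs. Then (1) is asymptotically swarm stable for all choices of the weights, and

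$$\Gamma\le\kappa'\,m^{r+2}(\cos\theta)^{-d},$$

where $\kappa'$ depends only on $(E,F)$ and $\ell$.

*Proof:* Fix $0<\theta_1<\pi/\ell$ and put $\tau=\tan\theta_1$. We show that $\bar M(\theta_1)^2\le e(1+\tau^2)^d$.

For a nonnegative row vector $g$, let $c_{jk}=g_jw_{jk}$. Let $J(g)$ be the flow of least Euclidean norm that satisfies $0\le J\le c$ and has the same net inflow as $c$. The feasible polytope is nonempty and varies continuously with $g$, by Hoffman's error bound [19]. Hence $J(g)$ is continuous. It contains no directed cycle, since subtracting one would reduce its norm.

Let $J_k^+$ and $J_k^-$ be its inflow and outflow at $k$, and define

$$\Psi(g)=\Big(\tfrac1m\mathbf 1^T+\tau^2J^+(g)\Big)(I+L)^{-1}.$$

If $g=t\Psi(g)$ with $0\le t\le1$, then

$$g_k+J_k^-=t/m+(1+t\tau^2)J_k^+.\tag{11}$$

Let $d_k\le d$ be the length of the longest path of $J$ starting at $k$. Multiply (11) by $(1+\tau^2)^{d_k}$ and sum over $k$. Since $d_j\ge d_k+1$ whenever $J_{jk}>0$, we obtain $\|g\|_1\le(1+\tau^2)^d$.

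Take $R>(1+\tau^2)^d$. Brouwer's theorem gives a fixed point of $\min\{1,R/\|\Psi(g)\|_1\}\Psi(g)$ on $\{g\ge0,\ \|g\|_1\le R\}$. By the bound just proved, this point satisfies (11) with $t=1$.

For this $g$, let $z=1+\mathrm i\beta$ with $|\beta|\le\tau$, and put $u=e^{-szL}f$ and $V=\sum g_j|u_j|^2$. Then

$$-\dot V=2\operatorname{Re}(z\,u^*L_cu).$$

The circulation $c-J$ is a nonnegative combination of cycles with at most $\ell$ arcs. The Laplacian of each is normal, with spectrum in $|\arg\lambda|\le\pi/2-\pi/\ell$, so its contribution is nonnegative. This is the usual sector estimate by cycle decomposition. For the arcs of $J$, use

$$2\operatorname{Re}\big[z\bar u_j(u_j-u_k)\big]\ge|u_j|^2-(1+\tau^2)|u_k|^2 .$$

By (11), $-\dot V\ge\|u\|^2/m-V$. Integration and rescaling give the claimed bound on $\bar M(\theta_1)$.

Now take $\eta=(\pi/\ell-\theta)/(3m)$ and $\theta_1=\theta+2\eta$. Finiteness of $\bar M(\theta_1)$ forces $\delta\ge2\eta>0$, so Proposition 1 applies. Lemma 8 and (9) give

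$$\Gamma\le\kappa'm^{r+2}(\cos\theta_1)^{-d}.$$

Finally, $(\cos\theta/\cos\theta_1)^d\le e^{2\eta d\tan\theta_1}$, which is bounded in terms of $\theta$ and $\ell$ because $d<m$. □

## 4. Examples

The following instances are evaluated in closed form.

In the first instance, take any pencil with $F$ nonsingular and $\theta<\pi/2$. Use the directed path $d\to d-1\to\dots\to0$ with unit weights, so that $m=d+1$. Let $F\xi=\mu E\xi$ with $|\arg\mu|=\theta$. Start vertex 1 at $\xi$ and all other vertices at zero. Then

$$x_d(t)=\frac{(\mu t)^{d-1}e^{-\mu t}}{(d-1)!}\,\xi .$$

At $t=(d-1)/\operatorname{Re}\mu$, Stirling's inequality gives

$$\Gamma\ge\frac{(\cos\theta)^{-(d-1)}}{e\sqrt d}.$$

Thus, for a fixed pencil and fixed $\ell\ge2$ with $\ell\theta<\pi$, the supremum of $\Gamma^{1/m}$ over the $m$-vertex networks of Proposition 3 tends to $1/\cos\theta$.

In the second instance, take the directed ring with unit weights. It has $\max|\arg\lambda|=\pi/2-\pi/m$, so it fails to reach consensus once $m\theta\ge\pi$. The range $\rho<1$ in Corollary 1 therefore cannot be enlarged.

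In the third instance, take the construction of Proposition 2 with $\alpha=\pi/4$ and $\tan\delta=0.01$. Each ring has eight vertices and closing weight $q^8=1/16$, and

$$\Lambda=\frac{15}{1.02^8-1}>87 .$$

Inequality (10) does not use the assumption $m\theta\ge80$. With five rings and the root, this 41-vertex network satisfies the consensus criterion, yet its overshoot exceeds $10^7$.

## 5. Conclusion

The consensus criterion for descriptor compartmental networks has been strengthened to a transient bound that is uniform in the topology and the weights. For semisimple finite eigenvalues, and apart from the conditioning of the pencil, the logarithm of the worst overshoot has exact order $m\theta\log(2+\theta/\delta)$ when $\delta\le\theta/10$ and $m\theta\ge80$. For a fixed pencil and suitably short cycles, the exact growth factor per vertex is $1/\cos\theta$.

The upper bound (7) holds for every positive margin, but its optimality is not claimed outside the range of Proposition 2. In particular, when $\theta$ is small, $\delta\gg\theta$ and long cycles are allowed, a gap remains between the exponent of order $m\theta^2$ attained by paths and the exponent of order $m\theta$ in (7).
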